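# The Value of Heterogeneous Auxiliary Labels When the Main Task Is a Large-Margin Vote

Claude

*Autonomous unpublished manuscript*

## Abstract

Situ, Yuan and Zouridakis (2011) model a main task as a weighted sum of auxiliary classifiers, whose labels an expert supplies only during training. We ask what these labels are worth when only some of them can be obtained. We study the noise-free case in which the main label is a weighted vote, with margin $\gamma$, of $m\ge\gamma^{-3}$ concepts from classes of VC dimension at most $k$. The learner has $n$ main labels and, on average, $a\le n$ labels per auxiliary task, placed in advance. We prove that, up to absolute constants, the minimax expected error for worst-case classes is the smaller of $1$ and

$$\frac{\ln m}{\gamma^2n}+\min\left\{\frac{k}{\gamma^2n},\ \frac{k\sqrt{\ln(e+a/(\gamma^2n))}}{\gamma\sqrt{an}},\ \frac{k}{\gamma a}\right\}.$$

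The rate is attained by a rule, not computationally efficient, that lets the main labels revise the auxiliary classifiers. When $k$ is large compared with $\gamma m$, training those classifiers first and then combining them linearly can be polynomially worse. Finally, we show that two adaptive rounds of annotation reach the full-annotation rate with a budget that is nearly additive in $m$ and $k$.

## 1 Introduction

Some high level features can be obtained from an expert while a classifier is being built, but are absent once it is deployed. In skin cancer screening, a dermatologist may mark an irregular network or a blue-whitish veil in a training image, while a test image arrives unmarked. Caruana (1997) proposed treating such nonoperational features as auxiliary tasks.

Situ et al. (2011) gave each auxiliary task its own input space and expressed the main classifier as a weighted sum of the auxiliary outputs. They fitted all classifiers together, multiplying each auxiliary loss by the weight of its task. In their experiments this outperformed both learning without auxiliary labels and a two-stage method based on linear programming boosting. Their risk bound does not establish either advantage.

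They also pointed out that annotation is expensive, yet assumed that every auxiliary label is available for training. This suggests a question. *If only a fraction of the auxiliary labels can be obtained, how small can the main task error be, and is joint fitting needed to achieve it?*

We answer this for noise-free data. Over a wide range of budgets, the effective sample size is the *geometric mean* of the two label counts. Informally, $a$ labels determine an auxiliary concept up to error $k/a$. Corrections of that size have Rademacher complexity about $\sqrt{(k/a)(k/n)}$ on $n$ points, so the main labels can fit them cheaply. A method that freezes the auxiliary classifiers loses this gain.

Our contributions are: (a) a learning rule built on the weighted auxiliary loss (section 2.3); (b) upper and lower risk bounds that match up to constants for every nonadaptive annotation budget when $m\ge\gamma^{-3}$ (Theorem 1); (c) a separation from linear two-stage learning when $k$ is large compared with $\gamma m$ (Theorem 2); (d) a two-round annotation scheme that can need far fewer labels (Theorem 3).

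## 2 The Learning Model

### 2.1 Symbols and Notations

Table 1 lists the main symbols. We write $[n]=\{1,\dots,n\}$. The signs $\lesssim$, $\gtrsim$, $\asymp$ hide positive absolute constants, and $C$ denotes such a constant. We set $1/0=\infty$ and make the usual measurability assumptions.

Table 1: Symbols and Notations

| Symbols | Meanings |
|---|---|
| $\mathcal X_l,\ \mathcal C_l$ | Input space and concept class of auxiliary task $l\in[m]$ |
| $x=(x^l)_{l=1}^m$ | Features of an instance |
| $y^l,\ y$ | Its auxiliary labels and its main label, in $\{-1,1\}$ |
| $k$ | Positive integer bounding the VC dimension of every $\mathcal C_l$ |
| $n$ | Number of training instances |
| $a$ | Annotation budget per auxiliary task, an integer in $[0,n]$ |
| $\pi=a/n$ | Annotated fraction |

Concepts may be partial, that is, undefined at some points. A set is shattered if every $\pm1$ pattern on it is realized. This covers ordinary VC classes. It also covers the *kernel classes* with $\|x^l\|\le1$ and $\|w_l\|^2\le k$, whose concepts $\operatorname{sign}(w_l^Tx^l)$ are defined where $|w_l^Tx^l|\ge1$.

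### 2.2 Problem Statement and Task Relatedness

Fix $\gamma\in(0,1]$. A distribution is *$\gamma$-related* if there are $c_l\in\mathcal C_l$ and weights $\boldsymbol d\ge\boldsymbol0$ with $\|\boldsymbol d\|_1=1$ such that, almost surely,

$$y^l=c_l(x^l)\ \text{ for all }l,\qquad y\sum_{l=1}^m d_l\,y^l\ge\gamma. \tag{1}$$

When $w_l^Tx^l=y^l$, the vote equals $\sum_l d_lw_l^Tx^l$. This is the model of Situ et al. with $p=1$, zero quadratic auxiliary loss, and no correction terms or main-only features.

The learner knows $\gamma$ and the classes, but neither $\boldsymbol d$ nor the $c_l$. It receives the features and main labels of $n$ i.i.d. instances. It also chooses a *fixed plan*: a possibly random set $A\subseteq[n]\times[m]$, independent of the data, with $\mathbb E|A|\le ma$. It sees $y_i^l$ exactly when $(i,l)\in A$. Its *risk* is the probability that it mispredicts $y$ from the features of a fresh instance, averaged over training.

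### 2.3 Mathematical Programming

Suppose we have preliminary classifiers $g_l:\mathcal X_l\to\{-1,1\}$, which we call *pilots*. For points $x_1,\dots,x_N$ and candidate main labels $\boldsymbol u\in\{-1,1\}^N$, let $R(\boldsymbol u)$ be the value of

$$
\begin{aligned}
\mathbf{P1}\qquad\min_{\boldsymbol c,\boldsymbol d}\quad&\sum_{l=1}^m d_l\sum_{i=1}^N\mathbf 1\big[c_l(x_i^l)\ne g_l(x_i^l)\big]\\
\mathbf{s.t.}\quad&u_i\sum_{l=1}^m d_l\,c_l(x_i^l)\ge\gamma\quad(i\in[N]),\qquad \boldsymbol d\ge\boldsymbol0,\quad\|\boldsymbol d\|_1=1.
\end{aligned}
$$

Here $c_l$ ranges over the members of $\mathcal C_l$ defined at all $N$ points, and $R(\boldsymbol u)=\infty$ if P1 is infeasible. As in Situ et al., the weight $d_l$ multiplies both the output and the loss of task $l$.

Define the *level* $\nu(\boldsymbol u)$ as the VC dimension of $\{\boldsymbol u':R(\boldsymbol u')\le R(\boldsymbol u)\}$. By Lemma 1 in the appendix, the edges of the cube $\{-1,1\}^N$ can be oriented so that each $\boldsymbol u$ has out-degree at most $\nu(\boldsymbol u)$.

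To predict, insert the test point at a uniformly random position among $N-1$ training points, and compute such an orientation without using their labels. The training labels single out one edge. Predict the test label given by the head of that edge.

The pilot $g_l$ is obtained by the same prediction rule applied to task $l$, with cost $0$ for the patterns realized by $\mathcal C_l$ and $\infty$ for the others. Our *joint learner* fully annotates the first $a'=\min\{a,\lfloor n/2\rfloor\}$ instances, trains the pilots on them, and applies the rule above to the remaining instances.

## 3 Formal Analysis

Put

$$\Lambda=\ln\Big(e+\frac{\pi}{\gamma^2}\Big),\qquad \Phi=\min\Big\{\frac1\gamma,\ \sqrt{\frac\Lambda\pi},\ \frac1\pi\Big\},\qquad \Psi=\frac{\ln m}{\gamma^2n}+\frac{k\Phi}{\gamma n}.$$

All our lower bounds use one class $\mathcal C^*$. Its domain is $\{-1,1\}\cup([k]\times\mathbb N\times\{-1,1\})$. Its members are indexed by $J\in\mathbb N^k$:

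$$c_J(\tau)=\tau,\qquad c_J(\kappa,j,\tau)=\begin{cases}\tau,&j=J_\kappa,\\-\tau,&j\ne J_\kappa.\end{cases}$$

A shattered set contains neither of the points $\pm1$ and at most one point for each $\kappa$. Hence $\mathcal C^*$ has VC dimension at most $k$.

**Theorem 1.**

*(i) For all $m$ and all classes of VC dimension at most $k$, the joint learner has risk $\lesssim\Psi$ on every $\gamma$-related distribution.*

*(ii) Let $\mathcal C_l=\mathcal C^*$ for all $l$. If $m\ge\gamma^{-3}$, every learner with a fixed plan has risk $\gtrsim\min\{1,\Psi\}$ on some $\gamma$-related distribution. The lower bound $\min\{1,k\Phi/(\gamma n)\}$ holds, up to a constant, already for $m\ge\gamma^{-2}$.*

The lower bound also applies to the kernel classes. With orthonormal vectors $e_0,e_*,e_{\kappa j}$, map

$$\tau\mapsto\frac{\tau(e_0+2e_*)}{\sqrt5},\qquad(\kappa,j,\tau)\mapsto\frac{\tau(2e_{\kappa j}-e_0)}{\sqrt5}.$$

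These features have unit norm. The vector $w=\sqrt5\,(e_0+\sum_\kappa e_{\kappa J_\kappa})$ satisfies $w^Tx=c_J(x)$ and $\|w\|^2=5(k+1)$. So, for infinite-dimensional kernel classes with $k\ge10$ and $m\ge\gamma^{-3}$, the minimax risk is $\asymp\min\{1,\Psi\}$, even when the quadratic auxiliary loss is zero.

Call a learner *two-stage* if it first builds real-valued functions $f_1,\dots,f_m$ from the features and annotations, without the main labels, and then outputs $\operatorname{sign}(\alpha_0+\sum_l\alpha_lf_l)$. The coefficients may depend on all the data.

**Theorem 2.** *Let $\mathcal C_l=\mathcal C^*$ for all $l$, with $m\ge2/\gamma$ and $k\ge1200\gamma m$. Every two-stage learner with a fixed plan has risk $\gtrsim\min\{1,k/(\gamma a)\}$ on some $\gamma$-related distribution.*

The rate changes if annotations may depend on earlier observations.

**Theorem 3.**

*(i) Let $0<\varepsilon\le1/2$. For all $m$ and all classes of VC dimension at most $k$, a learner with two rounds of annotation achieves risk at most $\varepsilon$ on every $\gamma$-related distribution, using $n$ instances and $T$ auxiliary labels in total, where*

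$$n\lesssim\frac1\varepsilon\Big(\frac k\gamma+\frac{\ln m}{\gamma^2}\Big),\qquad T\lesssim\frac{m\ln m+k\ln^2(1/(\gamma\varepsilon))}{\gamma^2\varepsilon}.$$

*(ii) Let $\mathcal C_l=\mathcal C^*$ for all $l$ and $m\ge\gamma^{-2}$. If a learner uses $n$ instances and at most $T$ adaptively chosen auxiliary labels, and has risk below $1/8$ on every $\gamma$-related distribution, then $n+T\gtrsim k/\gamma^2$.*

Complete proofs are in the appendix. For the upper bound, the difficulty is that the cost of the true labeling in P1 is random and unknown. One orientation therefore has to serve all cost levels. For the lower bound, each concept hides a small biased cell of points. The annotations rarely touch that cell and the main labels are too weak to locate it, yet the hidden cells together decide the vote.

## 4 Comparison of Methods

We compare the methods through their worst-case rates, and report no experiments. Table 2 gives the term of $\Psi$ that depends on annotation.

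Table 2: The Three Annotation Regimes

| Annotated fraction | Order of $k\Phi/(\gamma n)$ |
|---|---|
| $\pi\le\gamma^2$ | $k/(\gamma^2n)$ |
| $\gamma^2\le\pi\le1/\ln(e/\gamma)$ | $k\sqrt\Lambda/(\gamma\sqrt{an})$ |
| $\pi\ge1/\ln(e/\gamma)$ | $k/(\gamma a)$ |

(a) A fraction below $\gamma^2$ leaves the rate unchanged. Full annotation reduces the cost of the concept classes from $k/\gamma^2$ to $k/\gamma$. The cost $\ln m/\gamma^2$ of learning the weights is unaffected.

(b) Joint learning can beat both alternatives polynomially. Take $m=\gamma^{-2}$, $k\ge1200/\gamma$, $a=\gamma n$ and $n\ge k/\gamma^2$. Learning without auxiliary labels and two-stage learning each have worst-case risk $\gtrsim k/(\gamma^2n)$. The joint learner has risk

$$\lesssim \frac{k\sqrt{\ln(e+1/\gamma)}}{\gamma^{3/2}\,n}.$$

(c) Adaptivity replaces a product by a sum. Let $m\ge\gamma^{-2}$ and $k\ge(\ln m)/\gamma$, with $\gamma$ and $\varepsilon$ below suitable absolute constants. To reach risk $\varepsilon$ with the $n$ of Theorem 3(i), a fixed plan needs $\Phi\lesssim1$ by Theorem 1(ii). It therefore needs $\gtrsim mk/(\gamma\varepsilon)$ annotations. Two rounds need only $(m+k)/(\gamma^2\varepsilon)$, up to logarithms.

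## 5 Related Work

The closest sharp results concern votes without auxiliary labels. Larsen and Ritzert (2022), building on Grønlund et al. (2019), obtained the optimal rate $k/(\gamma^2n)$ for a base class of VC dimension $k\gtrsim\ln(1/\gamma)$. Da Cunha et al. (2026) refined this through the $\gamma$-VC dimension of Alon et al. (2021a). The endpoint $a=0$ of Theorem 1 and its term $\ln m/(\gamma^2n)$ are essentially contained in this line of work. Our contribution is the dependence on the annotations.

The bound of Situ et al. (2011) allows noisy data, which ours does not. Its complexity terms decay as $n^{-1/2}$ and grow polynomially with $m$.

Training-only information is also studied as privileged information (Vapnik and Vashist, 2009; Sharoni and Sabato, 2023) and as chain-of-thought supervision (Hanneke et al., 2026). Koh et al. (2020) compared joint and sequential training of concept bottleneck models. Kuzborskij and Orabona (2017) obtained fast rates from fixed auxiliary hypotheses. Robinson et al. (2020) analyzed a two-stage method whose bound adds an auxiliary term to a main term. Xu et al. (2026) studied how to divide a budget between fine and aggregated labels. We know of no earlier minimax rate for partially annotated votes.

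Several of our tools are borrowed. The prediction rule is a one-inclusion graph rule (Haussler et al., 1994), extended to partial concepts by Long (2001) and Alon et al. (2021b). Lemma 1 runs the shifting proof of Haussler (1995) on a chain of classes. Lemma 2 adds an offset, in the sense of Liang et al. (2015) and Zhivotovskiy and Hanneke (2018), to the Rademacher argument used by da Cunha et al. Giving small mass to the hard points follows Ehrenfeucht et al. (1989). Theorem 3(i) combines multiplicative updates (Littlestone, 1988) with multilevel Monte Carlo (Heinrich, 2001; Giles, 2008).

## 6 Conclusions and Future Work

For noise-free votes of at least $\gamma^{-3}$ concepts, we determined the worst-case value of every nonadaptive annotation budget up to constants. The weighted auxiliary loss of Situ et al. leads to a minimax optimal rule, and linear two-stage learning can be polynomially worse. Our rule uses an exponentially large graph, and we do not claim that their convex program attains the same rate. Efficient optimal learners, noisy annotations, and sharp rates for small $m$ remain open.

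## References

N. Alon, A. Gonen, E. Hazan, and S. Moran. Boosting simple learners. In *STOC*, 2021a.

N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *FOCS*, 2021b.

R. Caruana. Multitask learning. *Machine Learning*, 28, 1997.

A. da Cunha, K.G. Larsen, and L.-Y. Zou. Boosting and the expressive power of simple weak learners via the $\gamma$-VC dimension. arXiv:2610.10383, 2026.

A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82, 1989.

M.B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56, 2008.

A. Grønlund, L. Kamma, K.G. Larsen, A. Mathiasen, and J. Nelson. Margin-based generalization lower bounds for boosted classifiers. In *NeurIPS*, 2019.

S. Hanneke, I. Mehalel, and S. Moran. Sample complexity of autoregressive reasoning: chain-of-thought vs. end-to-end. arXiv:2604.12013, 2026.

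D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *Journal of Combinatorial Theory A*, 69, 1995.

D. Haussler, N. Littlestone, and M.K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115, 1994.

S. Heinrich. Multilevel Monte Carlo methods. In *Large-Scale Scientific Computing*, 2001.

P.W. Koh, T. Nguyen, Y.S. Tang, S. Mussmann, E. Pierson, B. Kim, and P. Liang. Concept bottleneck models. In *ICML*, 2020.

I. Kuzborskij and F. Orabona. Fast rates by transferring from auxiliary hypotheses. *Machine Learning*, 106, 2017.

K.G. Larsen and M. Ritzert. Optimal weak to strong learning. In *NeurIPS*, 2022.

T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. In *COLT*, 2015.

N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 2, 1988.

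P.M. Long. On agnostic learning with $\{0,*,1\}$-valued and real-valued hypotheses. In *COLT*, 2001.

J. Robinson, S. Jegelka, and S. Sra. Strength from weakness: fast learning using weak supervision. In *ICML*, 2020.

M. Sharoni and S. Sabato. On the capacity limits of privileged ERM. In *AISTATS*, 2023.

N. Situ, X. Yuan, and G. Zouridakis. Assisting main task learning by heterogeneous auxiliary tasks with applications to skin cancer screening. In *AISTATS*, 2011.

V. Vapnik and A. Vashist. A new learning paradigm: learning using privileged information. *Neural Networks*, 22, 2009.

J. Xu, S. Jha, A. Singh, and B. Wilder. When is coarse supervision worth it? Cost-aware learning under unknown aggregation. arXiv:2609.36704, 2026.

N. Zhivotovskiy and S. Hanneke. Localization of VC classes: beyond local Rademacher complexities. *Theoretical Computer Science*, 742, 2018.

## APPENDIX: SUPPLEMENTARY MATERIAL

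### A. Proof of Theorem 1(i)

We use two results from Haussler (1995).

- *Shifting.* To shift $V\subseteq\{-1,1\}^N$ in coordinate $i$, change that coordinate from $1$ to $-1$ in every member for which the result is not already in $V$. This preserves cardinality, does not increase the VC dimension, and does not decrease the number $e(V)$ of cube edges inside $V$.
- *Packing.* A subset of $\{-1,1\}^t$ with VC dimension at most $k$ and pairwise Hamming distances at least $\delta\in(0,t]$ has at most $e(k+1)(2et/\delta)^k$ members.

**Lemma 1.** *For any $R:\{-1,1\}^N\to[0,\infty]$, the cube has an orientation in which every $\boldsymbol u$ has out-degree at most $\nu(\boldsymbol u)$.*

*Proof.* We must assign each edge to an endpoint, its tail, where $\boldsymbol u$ has capacity $\nu(\boldsymbol u)$. By Hall's theorem it suffices to show that $e(V)\le\sum_{\boldsymbol u\in V}\nu(\boldsymbol u)$ for every vertex set $V$.

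Let $V_j=\{\boldsymbol u\in V:\nu(\boldsymbol u)\le j\}$, so that $\emptyset=V_{-1}\subseteq V_0\subseteq\dots\subseteq V_N=V$. A nonempty $V_j$ lies in the sublevel set of $R$ defined by its costliest member, so its VC dimension is at most $j$.

Shifting preserves inclusions, as one checks on each edge in the shifted direction. Shift all the $V_j$ simultaneously until no shift changes any of them. The resulting nested sets $V_j^*$ are closed downward. A member of $V_j^*$ has at most $j$ coordinates equal to $1$, since those coordinates are shattered. Counting each edge at its upper endpoint gives

$$e(V)\le e(V_N^*)\le\sum_j j\,\big(|V_j^*|-|V_{j-1}^*|\big)=\sum_{\boldsymbol u\in V}\nu(\boldsymbol u).\qquad\square$$

Let $\boldsymbol y$ be the true labeling of the $N$ points. The rule errs exactly when the edge in the test direction points away from $\boldsymbol y$. That direction is uniform and independent of the labeled sequence, so

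$$\text{risk}\le\mathbb E\,\nu(\boldsymbol y)/N. \tag{2}$$

In particular, a pilot trained on $t$ labels has risk at most $k/(t+1)$.

Define $F(0)=0$ and, for $r>0$,

$$F(r)=\min\left\{\frac{k}{\gamma^2},\ \frac r\gamma,\ \frac1\gamma\sqrt{kr\ln\Big(e+\frac{k}{\gamma^2r}\Big)}\right\}.$$

**Lemma 2.** *For the cost $R$ of P1 and $0\le r<\infty$, the set $\{\boldsymbol u:R(\boldsymbol u)\le r\}$ has VC dimension at most $8\gamma^{-2}\ln m+CF(r)$.*

*Proof.* Suppose it shatters $t>8\gamma^{-2}\ln m$ coordinates. Restrict all vectors to these coordinates. Let $V_l\subseteq\{-1,1\}^t$ consist of the restrictions of the admissible concepts of task $l$, and let $\Delta$ be the Hamming distance. For $\lambda>0$ and uniform $\sigma\in\{-1,1\}^t$, put

$$Z_l=\max_{c\in V_l}\big[\langle\sigma,c\rangle-\lambda\Delta(c,g_l)\big].$$

For each $\sigma$, shattering supplies $\boldsymbol c,\boldsymbol d$ with $\sum_ld_l\langle\sigma,c_l\rangle\ge\gamma t$ and $\sum_ld_l\Delta(c_l,g_l)\le r$. Hence $\gamma t\le\lambda r+\max_lZ_l$.

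Changing one sign changes $Z_l$ by at most $2$. The bounded differences inequality gives $\mathbb Ee^{\theta(Z_l-\mathbb EZ_l)}\le e^{\theta^2t/2}$, so $\mathbb E\max_lZ_l\le\max_l\mathbb EZ_l+\sqrt{2t\ln m}$. The last term is at most $\gamma t/2$. Since $\mathbb E\langle\sigma,g_l\rangle=0$, we obtain

$$\frac{\gamma t}2\le\lambda r+\max_l\ \mathbb E\max_{c\in V_l}\big[\langle\sigma,c-g_l\rangle-\lambda\Delta(c,g_l)\big]. \tag{3}$$

For $\lambda=2$ the bracket is nonpositive. Thus $t\le4r/\gamma$, and in particular $r>0$.

Now fix $l$ and put $L=k\ln(e+t/r)$. For $j\ge0$, let $V^{(j)}\subseteq V_l$ be a maximal set with pairwise distances greater than $2^{-j}r$. The packing bound gives $\ln|V^{(j)}|\lesssim(j+1)L$. Let $c^{(j)}$ be a nearest point to $c$ in $V^{(j)}$. Then $c^{(j)}=c$ for large $j$, and $\|c^{(j)}-c^{(j-1)}\|_2^2\le12\cdot2^{-j}r$. The maximal inequality for finitely many Rademacher sums yields

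$$\mathbb E\max_{c\in V_l}\langle\sigma,c-c^{(0)}\rangle\lesssim\sum_{j\ge1}\sqrt{2^{-j}r(j+1)L}\lesssim\sqrt{rL}.$$

For a fixed $c$,

$$\mathbb E\exp\Big(\tfrac\lambda2\big[\langle\sigma,c-g_l\rangle-\lambda\Delta(c,g_l)\big]\Big)=\big(e^{-\lambda^2/2}\cosh\lambda\big)^{\Delta(c,g_l)}\le1.$$

So the expected maximum of the bracket over $V^{(0)}$ is at most $(2/\lambda)\ln|V^{(0)}|$. Also $\Delta(c,g_l)\ge\Delta(c^{(0)},g_l)-r$. Substituting into (3) gives $\gamma t\lesssim\lambda r+L/\lambda+\sqrt{rL}$. With $\lambda=\sqrt{L/r}$,

$$\gamma t\lesssim\sqrt{kr\ln(e+t/r)}. \tag{4}$$

All distances are at most $t$, so the same argument applies with $t$ in place of $r$. This gives $t\lesssim k/\gamma^2$.

Finally, put $v=t/r$ and $\omega=k/(\gamma^2r)$. Then (4) reads $v^2\lesssim\omega\ln(e+v)$. Since $\ln(e+v)\le1+v$, we get $v\lesssim1+\omega$, and hence $v^2\lesssim\omega\ln(e+\omega)$. This is the third bound in $F$. $\square$

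The function $r\ln(e+k/(\gamma^2r))$ is the perspective of a concave function, so it is concave. Being nonnegative on $(0,\infty)$, it is also nondecreasing. Hence $F$ is concave and nondecreasing.

For the joint learner, $N=n-a'+1\in[n/2,2n]$ and $a'+1\ge a/2$. The true concepts and weights are feasible in P1 for $\boldsymbol y$, and the pilots are independent of the $N$ points. For $a>0$,

$$\mathbb ER(\boldsymbol y)\le\frac{Nk}{a'+1}\le\frac{4k}\pi.$$

Jensen's inequality gives $\mathbb EF(R(\boldsymbol y))\le4F(k/\pi)=4k\Phi/\gamma$. For $a=0$, use $F\le k/\gamma^2$ instead. Combining this with (2) and Lemma 2 proves Theorem 1(i). $\square$

### B. Proof of Theorem 1(ii)

**A reduction.** A *random problem* of size $N$ consists of a uniform $Y\in\{-1,1\}^N$, feature vectors $z_1,\dots,z_N$, concepts $c_l\in\mathcal C^*$ and weights $\boldsymbol d$, with some joint law. Call $i$ *good* if $Y_i\sum_ld_lc_l(z_i^l)\ge\gamma$.

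Independently of the problem, draw i.i.d. indices $\iota_1,\dots,\iota_n$. Each equals any given $i\in[N]$ with probability $p\le1/N$, and equals $0$ otherwise. If $\iota_t$ is a good index, training instance $t$ is $z_{\iota_t}$ with main label $Y_{\iota_t}$. Otherwise it is $(1,\dots,1)$ with main label $1$. Auxiliary labels are given by the $c_l$. Conditionally on the problem, this is an i.i.d. sample from a $\gamma$-related distribution.

Let $U$ collect the indices, the plan and the learner's randomness. It is independent of the problem. Let $D$ record, for each nonzero drawn index, whether it is good and, if so, its main label. Let $\hat Y_i$ be the learned prediction at $z_i$. We write $I$, $H$ and $h$ for mutual information, entropy and binary entropy, in nats.

**Lemma 3.** *Suppose each index is good with probability at least $7/8$. Then some $\gamma$-related distribution has risk at least $Np/8$, provided that either*

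*(a) $I(Y;\hat Y)\le N/8$; or*

*(b) $p=\min\{1/N,1/(1000n)\}$, and $\hat Y$ is a function of $(U,D,W)$ for some $W$ with $I(Y;W\mid U)\le N/10$.*

*Proof.* Let $\bar e$ be the average of $\Pr[\hat Y_i\ne Y_i]$. Coordinatewise Fano and concavity give $I(Y;\hat Y)\ge N(\ln2-h(\bar e))$. Since $\ln2-h(1/4)>1/8$, condition (a) forces $\bar e\ge1/4$. The risk, averaged over the problem, is then at least $Np(1/4-1/8)$.

Under (b), $H(D\mid U)\le nNp\ln3\le0.002N$. So $I(Y;\hat Y)\le I(Y;W\mid U)+H(D\mid U)\le N/8$, and (a) holds. $\square$

Under (b) the risk is $\gtrsim\min\{1,N/n\}$. We use that value of $p$ for the rest of this section, and construct problems with $N\gtrsim k\Phi/\gamma$ and with $N\gtrsim\gamma^{-2}\ln m$.

Call a task *light* if the plan annotates it at most $2a$ times in expectation. At least $m/2$ tasks are light.

**Construction 1: the concepts.** Assume $\gamma\le10^{-7}$ and $m\ge\gamma^{-2}$. Put $q_0=10^6$ and

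$$b=\big\lfloor\min\{1/\pi,\ (2\gamma q_0)^{-2}\}\big\rfloor\ge1.$$

Let $q\ge q_0$ be the largest integer for which $\beta=2\gamma q$ satisfies

$$\beta\le1,\qquad b\beta^2\le\tfrac12\ln q. \tag{5}$$

It exists because $q_0$ qualifies. Put $s=\lceil32q/\beta^2\rceil$, so that $s\le33q/\beta^2\le m/2$. Choose a set $S$ of $s$ light tasks, and give each $l\in S$ its own partner $l'\notin S$. These $2s$ tasks have weight $1/(2s)$ each. All other tasks have weight $0$ and constant feature $1$.

The index set is $[k]\times[q]\times[b]$, so $N=kqb$. The indices with first coordinate $\kappa$ form *group* $\kappa$. Those with first two coordinates $(\kappa,j)$ form *cell* $(\kappa,j)$.

For $l\in S$ and $\kappa\in[k]$, draw $J_{l\kappa}$ uniformly from $[q]$, independently of each other and of $Y$. Set $c_l=c_{J_l}$. Given these variables and $Y$, draw independent signs $\tau_{li}$. For $i$ in cell $(\kappa,j)$, the sign $\tau_{li}$ has mean $\beta Y_i$ if $j=J_{l\kappa}$, and mean $0$ otherwise. Set

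$$z_i^l=(\kappa,j,\tau_{li}),\qquad z_i^{l'}=\tau_{li}.$$

*Margin.* A task and its partner cancel outside the hidden cells. The vote at an index $i$ in cell $(\kappa,j)$ is therefore

$$\frac1s\sum_{l\in S}\tau_{li}\,\mathbf 1[J_{l\kappa}=j].$$

Given $Y$, its product with $Y_i$ has mean $\beta/q=2\gamma$ and variance at most $1/(qs)\le\gamma^2/8$. By Chebyshev's inequality, $i$ is good with probability at least $7/8$.

*Information.* Let $Q_{l\kappa}$ be the set of $j$ such that $\iota_t$ lies in cell $(\kappa,j)$ for some $(t,l)\in A$. This set is determined by $U$. For $l\in S$,

$$\mathbb E|Q_{l\kappa}|/q\le2apb\le0.002\,\pi b\le0.002.$$

Let $W_{l\kappa}$ consist of the signs $\tau_{li}$ in group $\kappa$ and the number $J_{l\kappa}\mathbf 1[J_{l\kappa}\in Q_{l\kappa}]$. Let $W=(W_{l\kappa})$. Then $(U,D,W)$ determines every $z_i$ and everything the learner observes, so it determines $\hat Y$.

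Given $(U,Y)$, the $W_{l\kappa}$ are independent. Compare each with the reference law in which all its signs are unbiased. This law does not depend on $Y$, so $I(Y;W\mid U)$ is at most the sum of the expected Kullback–Leibler divergences from it.

Fix $l,\kappa$, and write $Q=Q_{l\kappa}$ and $q'=q-|Q|$. The number recorded in $W_{l\kappa}$ has the same distribution under both laws. With probability $|Q|/q$ it reveals the hidden cell. The conditional divergence of the signs is then at most $b\beta^2$. With probability $q'/q$ it is zero, and the likelihood ratio of the signs is

$$\frac1{q'}\sum_{j\notin Q}\ \prod_{i\in\text{cell }(\kappa,j)}(1+\beta Y_i\tau_{li}).$$

Under the reference law the products are independent with mean $1$. By (5), each has variance

$$(1+\beta^2)^b-1\le b\beta^2e^{b\beta^2}\le b\beta^2\sqrt q. \tag{6}$$

The divergence is at most the variance of the likelihood ratio, hence at most $b\beta^2\sqrt q/q'$. Adding the two cases and summing over $l$ and $\kappa$ gives

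$$I(Y;W\mid U)\le ksb\beta^2\big(0.002+q^{-1/2}\big)\le33N\cdot0.003<N/10. \tag{7}$$

So Lemma 3(b) applies.

*Size.* We show that $bq\gtrsim\Phi/\gamma$. If $1/\pi\ge(2\gamma q_0)^{-2}$, then $b\gtrsim\gamma^{-2}\ge\Phi/\gamma$.

Otherwise $1/(2\pi)\le b\le1/\pi$. By maximality, $2q$ violates one of the conditions in (5). If it violates the first, then $q>1/(4\gamma)$ and $bq\ge1/(8\pi\gamma)$. If it violates the second, then $32b\gamma^2q^2>\ln(2q)$. This gives $\pi/\gamma^2\le32q^2$, so $\Lambda\le3\ln(2q)$, and

$$(bq)^2\ge\frac{b\ln(2q)}{32\gamma^2}\ge\frac{\Lambda}{192\,\pi\gamma^2}.$$

In every case $N\gtrsim k\Phi/\gamma$.

**Construction 2: the weights.** Assume $\gamma\le10^{-7}$ and $m\ge\gamma^{-3}$. Now put

$$\beta=2\gamma,\qquad s=\lceil32/\beta^2\rceil,\qquad q=\lfloor m/s\rfloor,\qquad N=\lfloor\ln q/(2\beta^2)\rfloor.$$

Then $q\ge m^{1/3}/10\ge10^6$, so $N\gtrsim\gamma^{-2}\ln m$.

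Form $s$ disjoint blocks of $q$ tasks. Independently in each block, choose one task uniformly and give it weight $1/s$. Let the features $z_i^l$ be conditionally independent signs, with mean $\beta Y_i$ for the chosen tasks and mean $0$ for the other tasks in the blocks. Leftover tasks have feature $1$.

The signed vote has mean $2\gamma$ and variance at most $1/s\le\gamma^2/8$, so each index is good with probability at least $7/8$. Auxiliary labels equal features here, so we let $W$ consist of the features. The computation (6), applied to each block with $N$ in place of $b$, gives $I(Y;W\mid U)\le sN\beta^2q^{-1/2}\le0.033N$. Lemma 3(b) applies.

**Construction 3: large margins.** If $\gamma>10^{-7}$, it suffices to give problems with $N=k$ and, for $m\ge2$, with $N=\lfloor\log_2m\rfloor$.

For the first, put all weight on task 1. Set $z_i^1=(i,1,1)$, and let $J_i=1$ if $Y_i=1$ and $J_i=2$ otherwise. All other features are $1$. For the second, fix signs $z_i^l$ so that $(z_i^l)_{i\in[N]}$ runs through all patterns as $l$ varies. Put all weight on a task whose pattern is $Y$. In both problems every index is good, and Lemma 3(b) applies with constant $W$.

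Taking the larger of the bounds for the concepts and the weights proves Theorem 1(ii). $\square$

### C. Proof of Theorem 2

Let $s$ be the largest odd integer not exceeding $1/\gamma$, so that $1/(3\gamma)\le s\le m/2$. Give weight $1/s$ to each task in a set $S$ of $s$ light tasks. The index set is $S\times[k]$, so $N=ks\ge200(m+1)$.

At index $(l,\kappa)$, task $l$ has feature $(\kappa,1,1)$. The other tasks of $S$ have fixed signs summing to zero, and all remaining tasks have feature $1$. Let $J_{l\kappa}=1$ if $Y_{l\kappa}=1$, and $J_{l\kappa}=2$ otherwise. The vote is $Y_{l\kappa}/s$, so every index is good. Take $p=\min\{1/N,1/(20a)\}$.

The training features are determined by $U$. The first stage sees $Y_{l\kappa}$ only if $\iota_t=(l,\kappa)$ for some $(t,l)\in A$, which has probability at most $2ap\le1/10$. The labels it sees therefore have entropy at most $N\ln2/10$ given $U$.

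These labels and $U$ determine $f_1,\dots,f_m$. Affine thresholds in $\mathbb R^m$ have VC dimension $m+1$. By Sauer's lemma, $\hat Y$ then has at most $\sum_{j\le m+1}\binom Nj\le e^{Nh(1/200)}$ possible values. Hence

$$I(Y;\hat Y)\le H(\hat Y\mid U)\le N\big(\tfrac1{10}\ln2+h(1/200)\big)<N/8.$$

Lemma 3(a) gives risk at least $Np/8\gtrsim\min\{1,k/(\gamma a)\}$. $\square$

### D. Proof of Theorem 3

**(i) First round.** If $m=1$, set $\hat d_1=1$ and skip this round. Otherwise, fully annotate $n_1=\lceil24\ln m/(\gamma^2\varepsilon)\rceil$ instances. Start from uniform weights $\hat{\boldsymbol d}$ and process the instances in order. Whenever $y\sum_l\hat d_ly^l<\gamma/2$, multiply each $\hat d_l$ by $e^{\gamma yy^l/2}$ and normalize.

By (1) and Hoeffding's lemma, an update changes $\mathrm{KL}(\boldsymbol d\,\|\,\hat{\boldsymbol d})$ by at most

$$-\frac{\gamma^2}2+\frac{\gamma^2}4+\frac{\gamma^2}8=-\frac{\gamma^2}8.$$

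So there are at most $8\gamma^{-2}\ln m$ updates. Keep the vector $\hat{\boldsymbol d}$ held just before a uniformly random step. On a fresh instance,

$$\Pr\Big[y\sum_l\hat d_ly^l<\gamma/2\Big]\le\varepsilon/3. \tag{8}$$

**Second round.** Put $M=\lceil\log_2(24/(\gamma\varepsilon))\rceil$ and $B=576(M+1)/(\gamma^2\varepsilon)$. Take $k2^M$ new instances. For $0\le j\le M$, let $g_{lj}$ be the pilot for task $l$ defined by the first $k2^j$ of them. Its risk is at most $2^{-j}$. Put $g_{l,-1}=0$.

For each $j$, independently draw a list $S_j$ of $s_j=\lceil B2^{-j}\rceil$ tasks i.i.d. from $\hat{\boldsymbol d}$. Output the sign of

$$f=\sum_{j=0}^M\frac1{s_j}\sum_{l\in S_j}\big(g_{lj}-g_{l,j-1}\big).$$

Only the pilots appearing in $f$ are trained. This takes at most

$$\sum_{j=0}^Ms_jk2^j\le k\big((M+1)B+2^{M+1}\big)$$

annotations, all requested at once. Together with the first round, this gives the stated bounds on $n$ and $T$.

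Averaging over the lists alone, $f$ has mean $\bar f=\sum_l\hat d_lg_{lM}$. The vector $\hat{\boldsymbol d}$ is independent of the pilots and the test instance, and $\mathbb E(g_{lj}-g_{l,j-1})^2\le12\cdot2^{-j}$. Therefore

$$\mathbb E(f-\bar f)^2\le\frac{12(M+1)}B=\frac{\gamma^2\varepsilon}{48},\qquad \mathbb E\Big|\bar f-\sum_l\hat d_ly^l\Big|\le2\cdot2^{-M}\le\frac{\gamma\varepsilon}{12}.$$

By Markov's inequality, each of these two deviations reaches $\gamma/4$ in absolute value with probability at most $\varepsilon/3$. Outside these two events and the event in (8), we have $yf>0$. The risk is thus at most $\varepsilon$.

**(ii)** If $\gamma\le10^{-7}$, use Construction 1 with $\pi=0$ and an empty fixed plan. Otherwise use the first problem of Construction 3. In both cases $N\gtrsim k/\gamma^2$. The features carry at most $0.033N$ nats about $Y$: in the first case this follows from the computation of (7) with every $Q_{l\kappa}$ empty, and in the second the features are constant.

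Let $W$ consist of the features and the answers to the adaptive queries, padded to length $T$. Then $(U,D,W)$ determines $\hat Y$. If $n+T\le N/1000$, then

$$I(Y;W\mid U)\le0.033N+T\ln2\le N/10,$$

and $p=1/N$ in Lemma 3(b). So the risk is at least $1/8$ on some $\gamma$-related distribution. Risk below $1/8$ therefore requires $n+T>N/1000\gtrsim k/\gamma^2$. $\square$
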